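# ORDERS OF CONVERGENCE FOR OPTIMAL CONTROL PROBLEMS WITH INCOMMENSURATE TIME-DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study direct discretizations of smooth optimal control problems with arbitrary constant delays in state and control, terminal constraints and mixed control-state constraints. We consider normal extremals that satisfy a coercivity condition, a regularity condition with respect to the undelayed control, and a continuity or convexity condition. Their controls may jump on a dense set. Nevertheless, on suitable meshes that are invariant under forward shifts by the delays, the $s$-stage Gauss method converges with order one in $L^2$, Lagrange multipliers included. It converges with order $s$ if there are finitely many junction times and the mesh is built from them. Without this finiteness, order one is best possible. For every incommensurate pair of delays, every horizon exceeding their sum and every $\eta>0$, we construct a strongly convex quadratic problem with smooth coefficients and sign constraints whose solution cannot be approximated with order $1+\eta$ by piecewise polynomials, whatever the meshes and degrees.

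*2020 Mathematics Subject Classification.* Primary: 49M25; Secondary: 49N60, 65L03.

*Key words and phrases.* Optimal control, incommensurate delays, mixed constraints, Gauss collocation, order barrier.

## 1. Introduction

Control models in biomedicine and process engineering often contain several delays. These stem from unrelated mechanisms and need not be rational multiples of one another. Necessary conditions are available without such a relation; cf. Boccia and Vinter [5]. Discrete approximations have been used to derive optimality conditions [17], and delayed problems are solved by direct transcription [4] and by continuation in the delays [6]. Orders of convergence, however, are known mainly for undelayed problems. We refer to [13, 14, 18] for Runge–Kutta and collocation methods and to [8, 16] for Euler's method under mixed constraints.

Göllmann and Maurer [10], continuing [9], treat multiple delays in the dynamics and in mixed control-state constraints. They assume that the delays and the final time are multiples of a common step, so that Guinn's transformation [11] removes the delays. They regard this assumption as indispensable for their discretization. They show that the multipliers of Euler's method satisfy a consistent discretization of the adjoint equation, and they call for a convergence theory of higher order methods like that of Hager [13].

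This paper gives such a theory for Gauss methods and determines its limit. No arithmetic condition is imposed on the delays. There is then in general no reduction to an undelayed problem, and the optimal control need not be continuous on any interval.

Section 2 states the hypotheses on the extremal: coercivity, regularity of the constraints with respect to the undelayed control, and a continuity or convexity condition. In Section 3 we show that the jumps of the control decay exponentially with the number of delay steps needed to reach them. In Section 4 we replace commensurability by forward invariance of the mesh, which can always be achieved. We prove convergence of states, controls and multipliers with order one. If there are finitely many junction times and the mesh is built from them, the $s$-stage method has order $s$, and order $2s$ in the cost. Section 5 gives examples with dense jumps and with loss of order on uniform meshes. In Section 6 we show that, without the finiteness hypothesis, no method with piecewise polynomial controls can guarantee an order above one.

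Several tools are borrowed. Orbits of the group generated by the delays occur in relaxation theory [21]. The weighted estimate in Section 3 follows the idea of Combes and Thomas [7], and its undelayed counterpart is Hager's Lipschitz theorem [12]. The fixed point argument in Section 4 is that of [8, 19]. Meshes adapted to a delay are classical for initial value problems [2]. Section 6 uses the exponential growth of oscillations under composition of zigzag maps [20]; a related effect in parametric quadratic programs appears in [15]. Undoing each stage of a construction, so that later stages do not see it, is in the spirit of [1, 3].

## 2. Optimal control problems with arbitrary time-delays

Let $T>0$ and $0=r_0<r_1<\dots<r_d$ be real numbers. We write
$$S\phi(t)=(\phi(t-r_0),\dots,\phi(t-r_d)),\qquad S^*\zeta(t)=\sum_{\delta=0}^d\chi_{[0,T-r_\delta]}(t)\,\zeta_\delta(t+r_\delta).$$
The control problem is:
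$$\text{Minimize } g(x(T))\quad\text{subject to}\quad \dot x(t)=f(t,Sx(t),Su(t)),\tag{1}$$
$$x=x_0,\ u=u_0\ \text{ on }[-r_d,0),\qquad x(0)=x^0,\qquad\psi(x(T))=0,\tag{2}$$
$$C(t,Sx(t),Su(t))\le0\qquad\text{a.e. on }[0,T].\tag{3}$$
The functions $f(t,y,v)$, $C(t,y,v)$, $g$, $\psi$ are of class $C^\infty$, as are $x_0,u_0$ on $[-r_d,0]$. Here $v=(v_0,\dots,v_d)$. Integral costs are included by adding a state. The $L^2$-norm is $\|\cdot\|$, and $K$ denotes generic constants.

Put $\mathcal H=\lambda^\top f+\mu^\top C$. We fix a *normal extremal*. This is an admissible pair $(\hat x,\hat u)\in W^{1,\infty}\times L^\infty$ with multipliers $\hat\lambda\in W^{1,\infty}$, $\hat\mu\in L^\infty$ and $\hat\nu$ such that
$$\dot{\hat\lambda}=-S^*\nabla_y\mathcal H,\qquad\hat\lambda(T)=\nabla(g+\hat\nu^\top\psi)(\hat x(T)),\tag{4}$$
$$S^*\nabla_v\mathcal H=0,\qquad\min(\hat\mu(t),-C[t])=0.\tag{5}$$
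Derivatives without arguments, and expressions such as $C[t]$, are evaluated along the extremal.

We use $w=(\xi,u)$ as the unknown, with $x(t)=x^0+\int_0^t\xi$, and put $z=(w,\lambda,\mu,\nu)$. The constraint map and the Lagrangian are
$$\mathcal G(w)=(E,G,\Psi)(w)=\big(f(\cdot,Sx,Su)-\xi,\ C(\cdot,Sx,Su),\ \psi(x(T))\big),$$
$$\mathcal L(z)=g(x(T))+\nu^\top\Psi(w)+\int_0^T\big(\lambda^\top E(w)+\mu^\top G(w)\big)\,dt.$$
By (4) and (5), $\nabla_w\mathcal L(\hat z)=0$. Variations $\bar w=(\bar\xi,\bar u)\in L^2$ and $\bar x=\int_0^t\bar\xi$ are extended by zero to negative times. The linearized constraints and the second variation are
$$E'\bar w=f_yS\bar x+f_vS\bar u-\bar\xi,\qquad G'\bar w=C_yS\bar x+C_vS\bar u,\qquad\Psi'\bar w=\psi_x\bar x(T),$$
$$\Omega(\bar w)=\bar x(T)^\top(g+\hat\nu^\top\psi)_{xx}\bar x(T)+\int_0^T(S\bar x,S\bar u)^\top\nabla^2_{(y,v)}\mathcal H\,(S\bar x,S\bar u)\,dt.$$
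Fix $\sigma>0$ and let $J(t)=\{j:C_j[t]\ge-\sigma\}$ and $J^+(t)=\{j:\hat\mu_j(t)>\sigma\}$.

**Assumption 1** (Regularity Condition).

(a) *For a.e. $t$, we have $|C_{v_0}[t]^\top b|\ge\sigma|b|$ for all vectors $b$ supported in $J(t)$.*

(b) *The map $\Psi'$ is surjective on the space of $\bar w$ with $E'\bar w=0$ and $G_j'\bar w(t)=0$ for $j\in J(t)$.*

**Assumption 2** (Coercivity Condition). *We have $\Omega(\bar w)\ge\sigma\|\bar w\|^2$ whenever $E'\bar w=0$, $\Psi'\bar w=0$ and $G'_j\bar w(t)=0$ for $j\in J^+(t)$.*

Let $\Gamma=r_1\mathbb Z+\dots+r_d\mathbb Z$, with length $|\gamma|_\Gamma=\min\{\sum|n_\delta|:\gamma=\sum n_\delta r_\delta\}$. Fix a finite set $F$ with $\{0,T\}\subset F\subset[0,T]$. The *breakpoints* and their *levels* are
$$\Sigma=(F+\Gamma)\cap[0,T],\qquad\ell(\beta)=\min\{|\gamma|_\Gamma:\gamma\in\Gamma,\ \beta-\gamma\in F\}.$$
At most $|F|(2n+1)^d$ breakpoints have level at most $n$. For incommensurate delays, $\Sigma$ is dense.

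**Assumption 3** (Continuity or Convexity Condition). *One of the following holds.*

(a) *The control $\hat u$ has one-sided limits everywhere and is continuous outside $\Sigma$.*

(b) *The function $f$ is a polynomial of degree at most two in $v$, $C$ is affine in $v$, and $\int_0^T(S\bar u)^\top\mathcal H_{vv}S\bar u\,dt\ge\sigma\|\bar u\|^2$ for all $\bar u$.*

The last assumption is needed only for orders above one.

**Assumption 4** (Finitely Many Junctions). *There is an index set $A(t)$, constant on each component of $[0,T]\setminus F$, such that a.e. $C_j[t]=0$ for $j\in A(t)$ and $\hat\mu_j(t)=0$ for $j\notin A(t)$.*

**Remark.** Assumption 1(b) is void for a free terminal state, and Assumption 4 is void without inequality constraints. Strict complementarity is not required. Assumption 3(b) holds for the functionals of $L^2$-type in [10]. The constraints may contain all delayed variables, but Assumption 1(a) is stronger than the condition in [10]: it excludes active constraints that do not involve $u(t)$. Problems of $L^1$-type with switching or singular controls are outside our scope.

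**Lemma 2.1.** *Under Assumptions 1 and 2 there are $\kappa\ge0$ and $\gamma_0>0$ such that*
$$\Omega(\bar w)+\kappa\mathcal R(\bar w)^2\ge\gamma_0\|\bar w\|^2\quad\text{for all }\bar w,\tag{6}$$
*where $\mathcal R(\bar w)^2=\|E'\bar w\|^2+|\Psi'\bar w|^2+\int_0^T\sum_{j\in J^+(t)}|G_j'\bar w|^2dt$.*

*Proof.* Consider the operator $\bar w\mapsto(E'\bar w,(G_j'\bar w)_{j\in J(t)})$. Its undelayed part
$$A_0(t)(\bar\xi,\bar u)=\big(f_{v_0}\bar u-\bar\xi,\ (C_{j,v_0}\bar u)_{j\in J(t)}\big)$$
has a bounded measurable pointwise right inverse by Assumption 1(a). In the equivalent norm $\|e^{-\alpha t}\cdot\|$, the remaining part has norm at most $K(e^{-\alpha r_1}+1/\alpha)$. For large $\alpha$, a Neumann series gives a bounded right inverse of the whole operator. By Assumption 1(b), this remains true when $\Psi'$ is appended.

Hence every $\bar w$ lies within $K\mathcal R(\bar w)$ of the subspace in Assumption 2. Since $\Omega$ is bounded, Young's inequality gives (6). □

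## 3. Regularity of extremals

Let $\mathcal B^1$ be the class of functions on $[0,T]$ of the form
$$\phi(t)=\phi_0(t)+\sum_{\beta\in\Sigma,\ \beta\le t}j_\beta,\qquad\phi_0\text{ Lipschitz},\quad|j_\beta|\le K\rho^{\ell(\beta)},$$
for some $K$ and $\rho<1$. Let $\mathcal B^{k+1}$ consist of those $\phi\in\mathcal B^1$ whose a.e. derivative belongs to $\mathcal B^k$.

Denote by $\ell(t,t')$ the least level of a breakpoint in $[t,t']$, or $\infty$ if there is none. A bounded function belongs to $\mathcal B^1$, up to a null set, if and only if for some $K$ and $\rho<1$
$$|\phi(t')-\phi(t)|\le K\big(t'-t+\rho^{\ell(t,t')}\big)\tag{7}$$
for all $t<t'$ in a set of full measure. Necessity follows from the polynomial bound on the number of breakpoints, after increasing $\rho$. Conversely, (7) shows that the distributional derivative of $\phi$ is dominated by the finite measure $K(dt+\sum\rho^{\ell(\beta)}\delta_\beta)$.

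By (7) and the chain rule, each $\mathcal B^k$ is stable under composition with smooth maps. It is also stable under shifts by $\pm r_\delta$, with any smooth function prescribed outside $[0,T]$.

**Theorem 3.1** (Structure of Extremals). *Under Assumptions 1–3, the functions $\dot{\hat x},\hat u,\hat\lambda,\hat\mu$ belong to $\mathcal B^1$. If Assumption 4 also holds, they belong to $\mathcal B^k$ for every $k$.*

The proof takes place on the orbits $O(t)=(t+\Gamma)\cap[0,T]$. The operators $S$ and $S^*$ act on functions on an orbit, extended by zero. Call $t\notin\Sigma$ *good* if all points of $O(t)$ are Lebesgue points of the coefficients below and satisfy the countably many a.e. relations that we use. Almost every $t$ is good.

Let $t$ be good and let $a$ be finitely supported on $O(t)$. Insert $\bar u=\sum a(\tau)\chi_{[\tau,\tau+\varepsilon]}$ and $\bar\xi=f_vS\bar u$ into (6). Then $\|\bar x\|_\infty=O(\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
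$$\sum_{\tau\in O(t)}\Big[(Sa)^\top\mathcal H_{vv}Sa+\kappa\sum_{j\in J^+(\tau)}|C_{j,v}Sa|^2\Big]\ge\gamma_0\sum_{\tau\in O(t)}|a|^2.\tag{8}$$
This extends to all square summable $a$. Under Assumption 3(b), the same argument gives (8) with $\kappa=0$ and $\gamma_0=\sigma$, and in that case we use these values in this section.

**Lemma 3.2** (Decay along Orbits). *For every $K_0$ there are $\eta,\theta,K>0$ with the following property. Let $t$ be good. Let $a,b,e$ and $\varepsilon\ge0$ be bounded functions on $O(t)$ that satisfy, at every point,*
$$|S^*(\mathcal H_{vv}Sa+C_v^\top b+e)|\le\varepsilon,\qquad|e|\le\eta(|Sa|+|b|),\tag{9}$$
$$|b|\le K_0(|C_{v_0}^\top b|+|Sa|+\varepsilon),\tag{10}$$
$$\kappa\sum_{j\in J^+}|C_{j,v}Sa|^2\le b^\top C_vSa+\eta(|Sa|^2+|b|^2)+\varepsilon^2.\tag{11}$$
*Then*
$$|a(t)|^2+|b(t)|^2\le K\sum_{\tau\in O(t)}e^{-2\theta|\tau-t|_\Gamma}\varepsilon(\tau)^2.$$

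*Proof.* For $K_0\eta\le1/2$, conditions (9) and (10) yield
$$|b(\tau)|\le K\Big(\varepsilon(\tau)+\sum_{\delta\ge0}|Sa(\tau+r_\delta)|+\sum_{\delta\ge1}|b(\tau+r_\delta)|\Big),$$
where terms beyond $T$ are omitted. This recursion ends after at most $T/r_1+1$ steps.

Put $\phi(\tau)=e^{-\theta|\tau-t|_\Gamma}$ with $\theta\le1$. This weight is square summable and changes by a factor $1+O(\theta)$ under a shift by $r_\delta$. In the norm of $\ell^2(O(t))$, the recursion gives
$$Y:=\|\phi a\|+\|\phi b\|\le K(\|\phi a\|+\|\phi\varepsilon\|).$$
Apply (8) to $\phi a$, then (11), and then (9). Commuting $\phi$ with $S$ costs at most $K\theta Y^2$, so that
$$\begin{aligned}\gamma_0\|\phi a\|^2&\le\sum\phi^2(Sa)^\top(\mathcal H_{vv}Sa+C_v^\top b)+K(\theta+\eta)Y^2+\|\phi\varepsilon\|^2\\&\le\sum\phi^2a^\top S^*(\mathcal H_{vv}Sa+C_v^\top b+e)+K(\theta+\eta)Y^2+\|\phi\varepsilon\|^2\\&\le Y\|\phi\varepsilon\|+K(\theta+\eta)Y^2+\|\phi\varepsilon\|^2.\end{aligned}$$
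The constants do not depend on $\theta$ and $\eta$. If these are small, we obtain $Y\le K\|\phi\varepsilon\|$. Since $\phi(t)=1$, the claim follows. □

*Proof of Theorem 3.1.* We first verify (7) for $\hat u$ and $\hat\mu$. Let $t<t'$ be good, $\vartheta=t'-t$ and $n<\ell(t,t')$. By boundedness, we may assume that $\vartheta$ is small and $n$ is large.

If $\tau\in t+\Gamma$ and $|\tau-t|_\Gamma\le n/2+2$, then $[\tau,\tau+\vartheta]$ contains no breakpoint of level at most $n/2-2$. In particular it contains neither $0$ nor $T$. At such points of $O(t)$ put
$$a(\tau)=\hat u(\tau+\vartheta)-\hat u(\tau),\qquad b(\tau)=\hat\mu(\tau+\vartheta)-\hat\mu(\tau),$$
and put $a=b=0$ elsewhere. Under Assumption 3(a), $\sup|a|$ is as small as we wish. Indeed, $\hat u$ has only finitely many jumps above a given size, and all of them lie in $\Sigma$.

Since $\hat x$, $\hat\lambda$ and the initial functions are Lipschitz, for $|\tau-t|_\Gamma\le n/2+1$ we have
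$$\nabla_v\mathcal H[\tau+\vartheta]-\nabla_v\mathcal H[\tau]=\mathcal H_{vv}Sa+C_v^\top b+e+O(\vartheta),$$
$$\Delta C:=C[\tau+\vartheta]-C[\tau]=C_vSa+e'+O(\vartheta),$$
with $|e|+|e'|\le K|Sa|(|Sa|+|b|)$. Under Assumption 3(b), $e=e'=0$. Put $e=0$ at the remaining points. We check the hypotheses of Lemma 3.2 for $|\tau-t|_\Gamma\le n/2$, with $\varepsilon=K\vartheta$.

Condition (9) follows from (5).

If $|\Delta C|\le\sigma$, then $b(\tau)$ is supported in $J(\tau)$, and (10) follows from Assumption 1(a). Otherwise $\vartheta+|Sa|\ge1/K$, and (10) holds because $b$ is bounded. The constant $K_0$ obtained here does not depend on $\eta$.

Complementarity gives $b_j\Delta C_j\ge0$ for all $j$. For $j\in J^+(\tau)$ it gives $b_j\Delta C_j=\hat\mu_j(\tau)|\Delta C_j|\ge\sigma|\Delta C_j|$. Either $\Delta C$ is small or $\kappa=0$, so
$$2\kappa\sum_{j\in J^+}|\Delta C_j|^2\le b^\top\Delta C.$$
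Inserting the expansion of $\Delta C$ and using Young's inequality gives (11).

For $|\tau-t|_\Gamma>n/2$, all three conditions hold with $\varepsilon=K$. The lemma gives $|a(t)|+|b(t)|\le K(\vartheta+e^{-\theta n/4})$, which proves (7). By (1), also $\dot{\hat x}\in\mathcal B^1$.

Now let Assumption 4 hold, and suppose that $\hat x,\hat\lambda,\hat u,\hat\mu\in\mathcal B^k$. By (1) and (4), $\hat x,\hat\lambda\in\mathcal B^{k+1}$. The a.e. derivatives $U=\hat u^{(k)}$ and $M=\hat\mu^{(k)}$ are bounded, and $M(t)$ is supported in $A(t)$. Differentiate $k$ times the equations $S^*\nabla_v\mathcal H=0$ and $C_j[t]=0$, $j\in A(t)$. All terms not containing $U$ or $M$ belong to $\mathcal B^1$, and hence
$$S^*(\mathcal H_{vv}SU+C_v^\top M)\in\mathcal B^1,\qquad\chi_{\{j\in A(t)\}}C_{j,v}SU\in\mathcal B^1.$$
The coefficients belong to $\mathcal B^1$ as well.

Define $a,b$ as the differences of $U,M$, as above. For $|\tau-t|_\Gamma\le n/2$, condition (9) holds with $e=0$ and $\varepsilon=K(\vartheta+\rho^{n/2})$. Moreover, $b$ is supported in $A(\tau)$, and $|C_{j,v}Sa|\le\varepsilon$ for $j\in A(\tau)$. Since $J^+\subset A\subset J$, conditions (10) and (11) follow after enlarging $K$. Lemma 3.2 gives (7) for $U$ and $M$, which completes the induction. □

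## 4. Discretization and convergence of controls and multipliers

A *mesh* is a finite set $\Delta\subset[0,T]$ containing $0$ and $T$. Its *cells* are the open intervals between consecutive points. We call $\Delta$ *invariant* if
$$(\Delta+r_\delta)\cap[0,T]\subset\Delta\qquad(\delta=1,\dots,d).$$
For every cell $I$, the interval $I-r_\delta$ then contains no mesh point. It therefore lies in one cell or in $(-\infty,0)$. We do not require invariance under backward shifts, and this is why finite meshes exist for all delays.

Enumerate $\Sigma$ as $\beta_1,\beta_2,\dots$ by nondecreasing level. If $\Sigma$ is finite, repeat its last point indefinitely.

**Lemma 4.1** (Invariant Meshes). *Let $k\ge1$. For large $N$ there are integers $i_N\to\infty$ and invariant meshes $\Delta_N^k$, depending only on $N,k,T,F$ and the delays, such that:*

1. *there are at most $KN$ cells, with lengths between $\underline h:=i_NN^{-2k}$ and $2T/N$;*
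2. *$\beta_i\in\Delta_N^k$ for $i\le i_N$, and $\operatorname{dist}(\beta_i,\Delta_N^k)\le Ki\underline h$ for $i\le N^{1/4}$.*

*Proof.* Let $P$ be the finite set of sums $\sum n_\delta r_\delta\le T$ with integers $n_\delta\ge0$. For every finite set of seeds $Y\subset[0,\infty)$ containing $0$ and $T$, the set $(Y+P)\cap[0,T]$ is an invariant mesh.

Let $i_N$ be the largest $i\le N^{1/4}$ for which distinct points of $\{\beta_1,\dots,\beta_i\}+P$ are at least $1/N$ apart. Then $i_N\to\infty$ and $\underline h\le N^{-7/4}$. Start with $Y=\{\beta_1,\dots,\beta_{i_N}\}$. We add seeds one at a time. A seed $y$ is forbidden if $y+P$ comes closer than $\underline h$ to the current set $Y+P$.

For $i_N<i\le N^{1/4}$, the forbidden set has measure at most $2|P|^2i\underline h$. So we can add a seed in $[\beta_i,\beta_i+3|P|^2i\underline h]$. If it exceeds $T$, the mesh point $T$ is close enough to $\beta_i$.

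Finally, add one seed in each interval $((j-1)T/N,jT/N)$. Each translate of such an interval is within $\underline h$ of at most $KN^{1/4}$ points of $Y+P$. The forbidden part thus has measure at most $KN^{-3/2}<T/N$. □

Fix $s\ge1$. Let $V_h$ be the space of functions that are polynomials of degree less than $s$ on each cell. Let $Q_h$ be the composite $s$-point Gauss rule, put $\|\phi\|_h^2=Q_h|\phi|^2$, and let $I_h$ denote interpolation in $V_h$ at the Gauss nodes. The rule is exact up to degree $2s-1$, so $\|I_h\phi\|=\|\phi\|_h$. The nonlinear programming problem is:
$$\text{Minimize }g(x(T))\text{ over }w\in V_h,\quad\text{with }\Psi(w)=0\text{ and }E(w)=0,\ G(w)\le0\text{ at all nodes}.\tag{12}$$
This is the $s$-stage Gauss Runge–Kutta method, with delayed values taken from the collocation polynomials.

Divide the Lagrange multipliers at the nodes by the quadrature weights and interpolate them. This gives functions $\lambda,\mu\in V_h$. The Lagrangian $\mathcal L_h$ of (12) is then $\mathcal L$ with the integral replaced by $Q_h$. We put $\mathcal G_h=(I_hE,I_hG,\Psi)$.

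**Theorem 4.2** (Convergence for Arbitrary Delays). *Let Assumptions 1–3 hold and put $k=1$, or let Assumptions 1–4 hold and put $k=s$. For all large $N$, problem (12) on $\Delta_N^k$ has a strict local minimizer with multipliers such that*
$$\|x_h-\hat x\|_\infty+\|u_h-\hat u\|+\|\lambda_h-\hat\lambda\|+\|\mu_h-\hat\mu\|+|\nu_h-\hat\nu|\le KN^{-k}.\tag{13}$$
*All these errors also tend to zero in $L^\infty$. Under Assumptions 1–4, with $k=s$, we have $|g(x_h(T))-g(\hat x(T))|\le KN^{-2s}$.*

**Remark.** If $F=\{0,T\}$ is an admissible choice, the meshes require no knowledge of the solution. This covers order one under Assumption 3(b), and order $s$ under Assumption 3(b) without inequality constraints. In general, order $s$ uses the junction times, and we give no algorithm for locating them.

*Proof.* Put $\varepsilon=N^{-k}$. We use right continuous representatives, so that the dynamics and the complementarity condition hold at every $t\in[0,T)$.

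*Step 1: Approximation.* Every $\phi\in\mathcal B^k$ has an approximation $\tilde\phi\in V_h$, with uniformly bounded derivatives on the cells, such that
$$\|\tilde\phi-\phi\|+\|S(\tilde\phi-\phi)\|_h\le K\varepsilon,\qquad\|\tilde\phi-\phi\|_\infty\to0.\tag{14}$$
To see this, collect the jumps of $\phi,\dots,\phi^{(k-1)}$ and write
$$\phi=\phi_0+\sum_{\beta\in\Sigma}\chi_{[\beta,T]}\,p_\beta.$$
Here $\phi_0\in W^{k,\infty}$, and $p_\beta$ is a polynomial of degree less than $k$ with coefficients $O(\rho^{\ell(\beta)})$. Replace $\phi_0$ by a Taylor polynomial on each cell. Replace $\chi_{[\beta,T]}$ by $\chi_{[\beta^*,T]}$, where $\beta^*$ is a nearest mesh point.

The second change affects only the interval $I_\beta$ between $\beta$ and $\beta^*$. By invariance, $(I_\beta+r_\delta)\cap[0,T]$ is empty or has a mesh point as an endpoint. Gauss nodes keep a fixed relative distance from the ends of their cells. The nodes in this set therefore have total weight at most $K|I_\beta|$.

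Thus both norms in (14) are bounded by
$$K\varepsilon+K\sum_{i>i_N}\rho^{\ell(\beta_i)}(i\underline h)^{1/2}+K\sum_{i>N^{1/4}}\rho^{\ell(\beta_i)},$$
where repeated breakpoints are omitted. The numbers $\rho^{\ell(\beta_i)}$ decay faster than every power of $1/i$, so this is at most $K\varepsilon$. The uniform error is at most $K\varepsilon+K\sum_{i>i_N}\rho^{\ell(\beta_i)}$, which tends to zero.

By Theorem 3.1, this applies to $\hat\xi,\hat u,\hat\lambda,\hat\mu$. With $\tilde\nu=\hat\nu$ we obtain a point $\tilde z$. Under Assumption 4 we set $\tilde\mu_j=0$ where $j\notin A(t)$, which is possible because $F\subset\Delta_N^k$.

*Step 2: Derivatives.* By Step 1 and invariance, the oscillation of $S\hat x$, $S\hat u$, $\hat\lambda$ and $\hat\mu$ on the cells tends to zero uniformly. Let $z$ be a discrete point with $\|z-\hat z\|_\infty=o(1)$. The first and second derivatives of $f,C,\mathcal H$ along $z$ and along $\hat z$ are then uniformly within $o(1)$ of common step functions.

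For $\bar w\in V_h$, invariance gives $S\bar u\in V_h$. The function $S\bar x$ is uniformly within $KN^{-1/2}\|\bar w\|$ of a step function. Since $Q_h$ is exact on products of elements of $V_h$, we obtain
$$\|\mathcal G_h'(w)\bar w-\mathcal G'\bar w\|\le o(1)\|\bar w\|,\qquad|\nabla^2_w\mathcal L_h(z)(\bar w,\bar w)-\Omega(\bar w)|\le o(1)\|\bar w\|^2.\tag{15}$$

*Step 3: Residuals.* Put $m=I_h\min(\tilde\mu,-G(\tilde w))$. By (14),
$$\|I_hE(\tilde w)\|+|\Psi(\tilde w)|+\|m\|+\|\nabla_w\mathcal L(\tilde z)\|\le K\varepsilon,\qquad\|m\|_\infty\to0.$$
The difference between the derivatives of $\mathcal L_h$ and $\mathcal L$ at $\tilde z$ in a direction $\bar w\in V_h$ is the quadrature error for
$$\tilde{\mathcal H}_yS\bar x+\tilde{\mathcal H}_vS\bar u-\tilde\lambda^\top\bar\xi,$$
with coefficients evaluated along $\tilde z$. By invariance, these coefficients are smooth on each cell with bounded derivatives. They thus lie uniformly within $KN^{-s}$ of $V_h$. Also by invariance, $S\bar x$ and $S\bar u$ are polynomials of degree at most $s$ on each cell. Exactness up to degree $2s-1$ now gives $\|\nabla_w\mathcal L_h(\tilde z)\|\le K\varepsilon$.

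*Step 4: A modified program.* Consider a cell and an index $j$. Call this pair *dropped* if $C_j[t]<-\sigma$ somewhere on the cell, and *binding* if $\hat\mu_j>\sigma$ somewhere on it. For large $N$, a dropped pair has $C_j[t]\le-\sigma/2$ and $\hat\mu_j=0$ throughout the cell. A binding pair has $\hat\mu_j\ge\sigma/2$ and $C_j[t]=0$ throughout.

Modify (12) by omitting the dropped constraints and imposing the binding ones as equations. The optimality system becomes
$$\mathcal T(z):=(\nabla_w\mathcal L_h(z),\mathcal G_h(w))\in\mathcal N(z),\tag{16}$$
with the dropped rows deleted. Here $\mathcal N$ is the normal cone to the set of $z$ whose remaining inequality multipliers are nonnegative at the nodes.

Let $z^\circ$ be $\tilde z$ with $\tilde\mu$ replaced by $\mu^\circ=\tilde\mu-m$. At the nodes, $\min(\mu^\circ,-G(\tilde w)-m)=0$. The first argument vanishes on dropped pairs and the second on binding pairs. Hence $\mathcal T(z^\circ)+\pi^\circ\in\mathcal N(z^\circ)$ for some $\pi^\circ$ with $\|\pi^\circ\|\le K\varepsilon$.

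*Step 5: Linear stability.* The retained rows of $\mathcal G_h'(\tilde w)$ have a uniformly bounded right inverse. Indeed, the retained indices belong to $J(t)$ throughout their cell. Freeze on each cell a right inverse of the corresponding rows of $A_0(t)$. It preserves $V_h$. By (15), the Neumann series from Lemma 2.1 converges for a fixed large $\alpha$ and all large $N$.

To include $\Psi'$, take variations from Assumption 1(b) whose images form a basis. Their orthogonal projections onto $V_h$ converge to them. By (15), the projections violate the other retained linearized constraints by $o(1)$, and we correct this with the right inverse just obtained. The images under the terminal rows still converge to a basis.

If $\bar w\in V_h$ satisfies the homogeneous linearized equations of the modified program, then $\mathcal R(\bar w)\le o(1)\|\bar w\|$ by (15). By (6) and (15), $\nabla_w^2\mathcal L_h(z^\circ)$ is uniformly coercive on these directions.

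The inclusion
$$\mathcal T(z^\circ)+\mathcal T'(z^\circ)(z-z^\circ)+\pi\in\mathcal N(z)$$
is the optimality system of a quadratic program. A translation by the right inverse moves the perturbation of the constraints into the linear term of the cost. The cost is strongly convex on the resulting fixed nonempty feasible set. So the minimizer is unique and Lipschitz in $\pi$. The same holds for the multipliers, since the adjoint of the constraint operator is uniformly bounded below. We obtain a solution map $\mathcal S(\pi)$ whose Lipschitz constant does not depend on $N$, and $\mathcal S(\pi^\circ)=z^\circ$.

*Step 6: The nonlinear problem.* The map
$$z\mapsto\mathcal S\big(\mathcal T(z)-\mathcal T(z^\circ)-\mathcal T'(z^\circ)(z-z^\circ)\big)$$
moves $z^\circ$ by at most $K_1\varepsilon$. On the ball $\|z-z^\circ\|\le2K_1\varepsilon$, the inverse inequality for polynomials gives
$$\|z-z^\circ\|_\infty\le K\varepsilon\,\underline h^{-1/2}=Ki_N^{-1/2}\to0.$$
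By (15), $\|\mathcal T'(z)-\mathcal T'(z^\circ)\|=o(1)$ on this ball. The map is therefore a contraction of the ball into itself. Its fixed point $z_h$ solves (16), satisfies (13) and converges uniformly.

By uniform convergence, the dropped constraints hold strictly and the binding multipliers are positive. So $z_h$ satisfies the optimality conditions of (12). The coercivity argument of Step 5 applies at $z_h$ as well, and shows that it is a strict local minimizer.

*Step 7: The cost.* Let Assumption 4 hold and $k=s$. The two costs equal $\mathcal L(\hat z)$ and $\mathcal L_h(z_h)$. Since $G(\hat w)^\top(\tilde\mu-\hat\mu)=0$, Taylor expansion gives $\mathcal L(\tilde z)-\mathcal L(\hat z)=O(\varepsilon^2)$. Likewise,
$$\mathcal L_h(\tilde z)-\mathcal L_h(z_h)=Q_h\big[G(w_h)^\top(\tilde\mu-\mu_h)\big]+O(\varepsilon^2).$$
The terms with $j\notin A(t)$ vanish. For $j\in A(t)$, both factors are $O(\varepsilon)$ in $\|\cdot\|_h$. Finally, $\mathcal L_h(\tilde z)-\mathcal L(\tilde z)=O(N^{-2s})$, because the integrand has bounded derivatives on every cell. □

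## 5. Analytical examples

Both examples are unconstrained, have zero initial data and satisfy Assumptions 1–4 with $F=\{0,T\}$.

**Dense jumps.** Let $r_1/r_2$ be irrational, $T>r_1+r_2$ and $T\notin\Gamma$. Minimize
$$\int_0^T\Big(\tfrac12u(t)^2-u(t)-\tfrac18u(t)\big(u(t-r_1)+u(t-r_2)\big)\Big)dt.$$
A Neumann series gives $\hat u(t)=\sum_{n\ge0}8^{-n}a_n(t)$. Here $a_n(t)$ counts the walks from $t$ with $n$ steps $\pm r_1,\pm r_2$ that stay in $[0,T]$.

When $t$ increases through a point $\beta\in\Gamma\cap(0,T)$, no walk is lost, since $T\notin\Gamma$. The walks from $\beta$ that visit $0$ are gained. So $\hat u$ jumps at every such $\beta$ that can be reached from $0$. The map sending $t$ to $t+r_1$ for $t<r_2$, and to $t-r_2$ otherwise, is an irrational rotation of $[0,r_1+r_2)$. Together with further steps $+r_1$, it reaches a dense subset of $[0,T]$.

Thus $\hat u$ has a jump in every interval. Theorem 4.2 nevertheless gives order $s$ for every $s$, and convergence in $L^\infty$.

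**Loss of order on uniform meshes.** Let $0<r<T$ with $r/T$ irrational, and let $s\ge2$. Minimize $\int_0^T(\frac12u(t)^2-x(t-r))\,dt$ subject to $\dot x=u$. The solution is $\hat u(t)=(T-r-t)_+$.

On the uniform mesh with $h=T/N$, the discrete control is the orthogonal projection of $\Lambda(\cdot+r)$ onto $V_h$, where $\Lambda(t)$ is the total weight of the nodes beyond $t$. On $[0,T]$ we have $\Lambda(t)=T-t+hD(t/h)$. The function $D$ has period one and slope one between its jumps. Exactness of the Gauss rule gives $\int_0^1D=\int_0^1\tau D(\tau)\,d\tau=0$.

Let $\theta$ be the fractional part of $r/h$. On each cell in $[0,T-r]$, rescaled to $[0,1]$, the first moment of $u_h-\hat u$ equals
$$h\int_0^1\tau D(\tau+\theta)\,d\tau=h\int_0^\theta D(\tau)\,d\tau.$$
The last integral has finitely many zeros in $[0,1]$, and $\theta$ is equidistributed as $N$ varies. Hence $\|u_h-\hat u\|\ge1/(KN)$ for a set of $N$ of positive density. On uniform meshes, no Gauss method with $s\ge2$ has order above one for this problem.

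## 6. An order barrier for constrained problems

We now show that Assumption 4 cannot be omitted from Theorem 4.2, and that no other piecewise polynomial method can do without it. A piecewise polynomial *has at most $D$ coefficients* if the sum of degree plus one over its pieces is at most $D$. A zero piece counts as one coefficient. Breakpoints and degrees are arbitrary, and continuity is not required.

**Theorem 6.1** (Order Barrier). *Let $0<r_1<r_2$ with $r_1/r_2$ irrational, let $T>r_1+r_2$, and let $0<\eta\le1$. There is a problem*
$$\text{Minimize}\quad\int_0^TL(t,u(t),u(t-r_1),u(t-r_2))\,dt,\qquad u_0=0,\qquad u_j(t)\ge0\quad(j\ge3),$$
*with a number of controls depending only on $\eta$, such that:*

1. *$L$ is a quadratic polynomial in the controls with $C^\infty$ coefficients, and the functional is strongly convex on $L^2$;*
2. *the solution $\hat u$ is Lipschitz and satisfies Assumptions 1–3;*
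3. *for infinitely many $D$, every piecewise polynomial $P$ with at most $D$ coefficients satisfies*
$$\|\hat u_1-P\|_{L^1(0,T)}\ge D^{-1-\eta}.\tag{17}$$

*Proof.* The notation in this proof is independent of the earlier sections. We realize a piecewise linear recursion along an irrational rotation as the solution of a convex problem. We then choose smooth data for which the recursion creates very many oscillations.

*Step 1: A recursion.* Choose $k\ge2$ so large that $B=2^{k-1}$ satisfies
$$10(64B)^{1+\eta/2}\le B^{1+\eta},\tag{18}$$
and put $\alpha=1/(64B)$. For $\zeta\in\mathbb R$ and $a\in\mathbb R^k$ let $Z(\zeta,a)=m_k$, where $m_0=\zeta$ and $m_i=|m_{i-1}-a_i|$. For $y\in\mathbb R^2$ and $c=(c^0,a^1,\dots,a^4)\in\mathbb R^2\times(\mathbb R^k)^4$ put
$$\Phi(y,c)=y+c^0+4B\big(Z(y_2,a^1)-Z(y_2,a^2),\ Z(y_1,a^3)-Z(y_1,a^4)\big).$$
The map $\Phi$ is Lipschitz and positively homogeneous in $(y,c)$. Its Lipschitz constant in $y$ is at most $9B$, and $\Phi(y,0)=y$.

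Call $c$ *elementary* if at most one of the three groups $c^0$, $(a^1,a^2)$, $(a^3,a^4)$ is nonzero. Then $\Phi(\cdot,c)$ is a translation or a shear. Its inverse is $\Phi(\cdot,\bar c)$ with $\bar c=(-c^0,a^2,a^1,a^4,a^3)$.

Let $\mathbb T=\mathbb R/r_2\mathbb Z$ and $Rt=t-r_1$. Since $9B\alpha<1$, for every smooth $c$ on $\mathbb T$ the equation
$$w(Rt)=\alpha\,\Phi(w(t),c(t))\tag{19}$$
has a unique bounded solution. It depends Lipschitz continuously on $c$ in the supremum norm. Applying this to translates of $c$ shows that $w$ is Lipschitz.

*Step 2: The control problem.* Fix $0<\epsilon<\min(r_1,\,r_2-r_1,\,T-r_1-r_2,\,\eta r_2/8)$. Choose $\varphi\in C_c^\infty(0,r_2+\epsilon)$ with $\varphi\ge0$ and $\sum_{j\in\mathbb Z}\varphi(t+jr_2)=1$. Then $\varphi=1$ on $[\epsilon,r_2]$.

The function $\hat z=\varphi w$ satisfies $\hat z(t)+\hat z(t-r_2)=w(t)$ whenever $\varphi(t-r_1)\ne0$. Therefore
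$$\hat z(t-r_1)=\alpha\varphi(t-r_1)\,\Phi\big(\hat z(t)+\hat z(t-r_2),c(t)\big)\qquad(0\le t\le T).\tag{20}$$
Choose a smooth $\omega\ge0$ with $\omega=0$ on $[0,r_2+\epsilon]$ and $\omega=1$ on $[T-r_1,T]$.

The controls are $z=(u_1,u_2)$ and scalars $p_i^e,q_i^e\ge0$ for $1\le i\le k$, $1\le e\le4$. Put
$$y=z(t)+z(t-r_2),\qquad m_0^1=m_0^2=y_2,\qquad m_0^3=m_0^4=y_1,\qquad m_i^e=p_i^e+q_i^e.$$
Let $\varrho$ be the vector of the affine residuals
$$\varrho_i^e=q_i^e-p_i^e-m_{i-1}^e+a_i^e(t),$$
$$\varrho_0=z(t-r_1)-\alpha\varphi(t-r_1)\big(y+c^0(t)+4B(m_k^1-m_k^2,\ m_k^3-m_k^4)\big).$$
With a large constant $\Lambda$, define
$$L=\Lambda\big(|\varrho|^2+\omega|z|^2\big)+4\sum_{e,i}(2-i/k)\,p_i^eq_i^e.$$
On admissible controls, $L\ge0$. Take $z=\hat z$, and successively let $q_i^e$ and $p_i^e$ be the positive and negative parts of $m_{i-1}^e-a_i^e$. Then $L=0$ by (20). This control is optimal and Lipschitz. The multipliers of $p_i^e\ge0$ and $q_i^e\ge0$ are $4(2-i/k)q_i^e$ and $4(2-i/k)p_i^e$, respectively.

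To prove strong convexity, put $c=0$ and allow arbitrary signs. Let $X^2=\|\varrho\|^2+\|\sqrt\omega z\|^2$, $m_i=(m_i^e)_e$ and $m=(m_1,\dots,m_k)$. The formula for $\varrho_0$ gives
$$\|z\|\le2\alpha\|z\|+\tfrac{\sqrt2}{16}\|m_k\|+\sqrt2X,\qquad\text{hence}\qquad\|z\|\le\tfrac18\|m_k\|+2X.$$
With the formulas for $\varrho_i^e$, it follows that $\|u\|\le K(\|m\|+X)$.

Moreover, $4p_i^eq_i^e=(m_i^e)^2-(m_{i-1}^e+\varrho_i^e)^2$ and $\|m_0\|^2\le8\|z\|^2$. Summation by parts yields
$$\begin{aligned}\int_0^TL\,dt&\ge\Lambda X^2+\|m_k\|^2+\frac1k\sum_{i=1}^{k-1}\|m_i\|^2-2\|m_0\|^2-KX(\|m\|+X)\\&\ge\Lambda X^2+\frac1k\|m\|^2-KX(\|m\|+X).\end{aligned}$$
For large $\Lambda$ this is at least $\|u\|^2/K$. Assertions 1 and 2 follow for every smooth $c$. It remains to choose $c$.

*Step 3: Creating oscillations.* Let $M$ be even. Let $e_0(\theta)$ be the elementary parameter with $c^0=(\theta,0)$. For $1\le i\le M$ put $b=2^{i-1}/B$ and consider the pair of vectors
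$$(Bb/2,Bb/4,\dots,b,0),\qquad(Bb/2,Bb/4,\dots,b,b)\quad\in\mathbb R^k.$$
Let $e_i$ be the elementary parameter that has this pair as $(a^3,a^4)$ for odd $i$, and as $(a^1,a^2)$ for even $i$.

At $\zeta=0,b,\dots,Bb$, the value $m_{k-1}$ alternates between $b$ and $0$. So the shear $\Phi(\cdot,e_i)$ adds to one coordinate a function $G_i$ of the other, with
$$|G_i|\le2^{i+1},\qquad G_i(jb)=(-1)^j2^{i+1}\quad(0\le j\le B).$$
Apply $\Phi(\cdot,e_0),\dots,\Phi(\cdot,e_M)$ in turn to the origin, with $\theta\in[0,1]$. The updated coordinates satisfy
$$W_{-1}=0,\qquad W_0=\theta,\qquad W_i=W_{i-2}+G_i(W_{i-1}).$$
By induction $|W_i|\le2^{i+2}$. The final first coordinate is $W_M$, and its Lipschitz constant in $\theta$ is at most $(9B)^M$.

Call an interval an *$i$-sweep* if $W_i\le0$ at one end and $W_i\ge2^i$ at the other. On an $(i-1)$-sweep, $W_{i-1}$ takes the values $0,b,\dots,Bb$ at points in monotone order. At these points $W_i$ is alternately at least $2^i$ and at most $0$. Hence $[0,1]$ contains $B^M$ $M$-sweeps with disjoint interiors.

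Let $P$ have at most $D=B^M/2$ coefficients. Then $P-2^{M-1}$ has at most $D$ breakpoints and isolated zeros in total. On at least half of the sweeps it therefore does not change sign. On each of these, the Lipschitz bound gives $\int|W_M-P|\ge\frac12(2^{M-1})^2(9B)^{-M}$. Thus
$$\int_0^1|W_M-P|\,d\theta\ge\tfrac1{16}(4/9)^M.\tag{21}$$

*Step 4: Inserting one stage.* We place these maps along an orbit of $R$, followed by their inverses. The inverses are needed because every long orbit passes through the data of all earlier stages.

Call $(c,U)$ *transparent* if the following conditions hold.

- The set $U\subset\mathbb T$ is a finite union of closed arcs, contains $[0,\epsilon]$ and has measure less than $\eta r_2/8$.
- The function $c$ is smooth and vanishes outside $U$.
- Whenever $t\notin U$ and $R^nt\notin U$, the composition of the maps $\alpha\Phi(\cdot,c(R^jt))$, $j=0,\dots,n-1$, is $\alpha^n\,\mathrm{Id}$.

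The pair $(0,[0,\epsilon])$ is transparent. Let $(c,U)$ be any transparent pair. Take a large continued fraction denominator $q$ of $r_1/r_2$, and let $M$ be the largest even integer not exceeding $q/4$.

The boundary of $U$ has $O(q)$ preimages under $R^0,\dots,R^{q-1}$. Hence there is a closed arc $I\subset\mathbb T\setminus U$ of length $3q^{-2}$ such that each $R^nI$, $0\le n<q$, is contained in $U$ or disjoint from it. These arcs are pairwise disjoint, because any $q$ consecutive orbit points are at least $r_2/(2q)$ apart.

Let $0=n_0<n_1<\dots$ be the indices of the arcs disjoint from $U$. Orbits of $R$ are equidistributed, uniformly in the starting point. So for large $q$
$$n_{M+1}\le(1+\eta/2)M,\qquad n_{2M+1}<q.$$

Parametrize $I$ by $t_0+q^{-2}\theta$, $-1\le\theta\le2$, and its images accordingly. Fix $\chi\in C_c^\infty(-1,2)$ with $\chi=1$ on $[0,1]$. Put $e_{2M+1-i}=\bar e_i$ for $0\le i\le M$, and define
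$$c'=2^{-M}\alpha^{n_i}\chi(\theta)\,e_i\quad\text{on }R^{n_i}I\quad(0\le i\le2M+1),\qquad c'=c\quad\text{elsewhere}.$$
Let $U'$ be the union of $U$ and the tower $\bigcup_{0\le n\le n_{2M+1}}R^nI$. The tower has measure at most $3/q$, so the bound on the measure persists for large $q$. Since $|e_i|\le K2^i$ and $n_i\ge i$, for each fixed $j$ we have
$$\|c'-c\|_{C^j}\le K_j2^{-M}q^{2j}\to0\qquad(q\to\infty).\tag{22}$$

Follow the recursion with data $c'$ through the tower, and write its value on $R^nI$ as $2^{-M}\alpha^nW$. By homogeneity, the step at $n_i$ applies $\Phi(\cdot,\chi e_i)$ to $W$. By transparency of $(c,U)$, the steps strictly between $n_i$ and $n_{i+1}$ together leave $W$ unchanged. The elementary maps cancel in nested pairs. A complete passage through the tower therefore acts as $\alpha^{n_{2M+1}+1}\,\mathrm{Id}$, exactly as it does with data $c$.

An orbit segment with both ends outside $U'$ contains only complete passages. Hence $(c',U')$ is transparent.

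Let $w'$ solve (19) with data $c'$, and let $t\in I$. There are arbitrarily large $n$ with $R^{-n}t\notin U'$. The segment from $R^{-n}t$ to $R^{-1}t$ also contains only complete passages, and $t\notin U$. So $w'(t)=\alpha^nw'(R^{-n}t)$, and thus $w'=0$ on $I$. It follows that
$$w'_1=2^{-M}\alpha^{n_{M+1}}W_M(\theta)\quad\text{on }R^{n_{M+1}}I,\quad0\le\theta\le1.$$
This arc is disjoint from $U$, so it lies in $(\epsilon,r_2)$. By (21) and (18), for large $q$ every $P$ with at most $D=B^M/2$ coefficients satisfies
$$\|w_1'-P\|_{L^1(\epsilon,r_2)}\ge\frac{(2/9)^M}{16q^2}(64B)^{-(1+\eta/2)M}\ge2^MB^{-(1+\eta)M}\ge2D^{-1-\eta}.\tag{23}$$

*Step 5: Passing to the limit.* Repeat Step 4 indefinitely, with increasing $M$. By (22), we can make the $j$-th increment smaller than $2^{-j}$ in $C^j$. The data then converge to a smooth function $c$.

The solution of (19) depends Lipschitz continuously on the data. We can therefore also require that, for each stage, all later stages together change $w$ by at most that stage's $D^{-1-\eta}$ in $L^1$. For the limit, $\hat u_1=w_1$ on $[\epsilon,r_2]$. Now (23) gives (17) at every stage. □

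## 7. Conclusion

For coercive and regular extremals satisfying Assumption 3, commensurability of the delays can be replaced by forward invariance of the mesh. On the meshes constructed here, Gauss collocation and its Lagrange multipliers converge with order one. With finitely many junction times, from which the mesh is built, the $s$-stage method has order $s$, even if the control jumps in every interval.

Without that finiteness, two incommensurate delays and sign constraints already rule out any guaranteed order above one for piecewise polynomial controls. The exponent one is therefore sharp for the class defined by Assumptions 1–3.

We have not decided whether Assumption 4 holds for generic data. Constraints that are regular only with respect to a delayed control also remain to be treated.
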